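\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\SRA}{\mathrm{SRA}}

\title{Lower Bounds on Solver Calls and Rounds for Exact Value Decomposition in Hamilton-Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hamilton-Jacobi reachability (HJR), the value function of a composite task is often assembled from several reach-avoid computations.
Hirsch, Sharpless, and Herbert recently gave exact decompositions of this kind for two-player games under a monotonicity condition, and showed that their formula can fail without it.
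In this note, we ask whether any other decomposition could do better.
We consider deterministic procedures that access the dynamics only through a reach-avoid solver on the original state space, may process the returned functions in any way, and must be exact for all (possibly time-varying) systems of a given dimension $n\ge2$.
For worst-case targets, we show that reaching $N$ targets, in a prescribed order or in any order, requires $N$ successive rounds of solver calls, even if a round may contain any finite number of calls.
We also determine the worst-case number of calls for every and/or combination of reach-avoid tasks with a shared constraint; for $N$ targets in any order it is $2^N-1$.
The existing algorithms are thus optimal in both measures.
Finally, we construct a single two-stage sequential reach-avoid task, violating monotonicity, for which no bounded number of rounds suffices.
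\end{abstract}

\section{Introduction}

Hamilton-Jacobi reachability (HJR) computes the value function of a reach-avoid game by solving a variational inequality \cite{fisac,gra}.
Value decomposition extends this method to composite tasks by calling the same solver repeatedly, with target functions built from earlier outputs \cite{bellman,chen,dual}.
For two-player games, Hirsch, Sharpless, and Herbert \cite{hsh} derive several such decompositions from one rule, which is valid under a monotonicity condition on the downstream task.
They solve the $N$-stage sequential reach-avoid task with $N$ calls, provided that the constraints loosen from stage to stage, and the unordered task with $2^N-1$ calls.
They also give a two-stage task with a tightening constraint on which the rule fails.

These results leave room for improvement in three directions.
The exponential number of calls might be avoidable.
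The calls, which wait on one another in $N$ rounds, might be run in parallel.
And the failure of one formula does not exclude a longer formula that works without monotonicity.

We show that none of these improvements is possible for exact decompositions valid for all systems of a given dimension $n\ge2$.
We do not restrict the form of a decomposition.
A procedure may submit any continuous target, constraint, and terminal functions to the solver, receives each value function in full, and may compute arbitrarily between calls.
We require only that it be deterministic and have no other access to the dynamics.
The worst-case costs are then as follows.

\begin{center}
\begin{tabular}{lccl}
\hline
Task & Rounds & Calls & \\
\hline
Sequential, $N$ stages, loosening constraints & $N$ & $N$ & Corollary \ref{cor:sra}\\
Unordered, $N$ targets & $N$ & $2^N-1$ & Corollary \ref{cor:ura}\\
Reach always-avoid & $2$ & $2$ & Corollary \ref{cor:raa}\\
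Sequential, two stages, arbitrary constraints & unbounded & unbounded & Theorem \ref{thm:none}\\
\hline
\end{tabular}
\end{center}

Each call returns an entire function, so these bounds cannot be obtained by counting bits.
They follow instead from a geometric fact: for generic perturbations of the single integrator, a call reveals the Hamiltonian in at most one costate direction at a generic point of space-time.

The closest earlier lower bounds that we know of are discrete.
Some linear-time properties cannot be expressed in the branching-time logic CTL \cite{eh}, and visiting $N$ sets in any order requires exponentially long CTL formulas \cite{wilke,ai} and $2^N-1$ memory states in games on graphs \cite{fh}.
Those results concern formulas over a fixed set of connectives, or strategies, and do not constrain a procedure that manipulates real-valued functions freely.
Our method of choosing the answers adversarially is the resisting oracle of optimization theory \cite{ny}, which has also been used to bound parallel rounds \cite{bs}.
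Our hardest instances are reflected wavefronts, which in seismology are computed with one eikonal solve per leg \cite{rs}.

~\\
\noindent\textbf{Notation:}
We write $[N]=\{1,\dots,N\}$, $\Sph$ for the unit sphere of $\R^n$, $B(x,\rho)$ for an open ball, and $\mathbf 1_S$ for the indicator vector of $S\subseteq[N]$.
The first coordinate of $x\in\R^n$ is $x_1$, and $e_1$ is the first basis vector.
Points of space-time are written $z=(x,t)$, and $\nabla$ alone denotes the gradient in $x$.
A \emph{phase point} is a pair $\zeta=(z,\theta)\in\R^{n+1}\times\Sph$.
A set is \emph{comeager} if it contains a countable intersection of dense open sets.

\section{Setup and Background}

\subsection{Dynamics and value functions}

We use the setting of \cite{hsh,gra}.
A \emph{system} on $\R^n$ is an equation $\dot\x=f(\x,\mathrm u,\mathrm d,t)$ whose control and disturbance signals are measurable and take values in compact sets $\mathcal U$ and $\mathcal D$.
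The map $f$ is continuous in $(x,u,d)$ and measurable in $t$.
It is also locally Lipschitz and of at most linear growth in $x$, uniformly in the other arguments.
A performance functional $J$ scores a trajectory $\x$ from a starting time $t$, and its value function is
\[
V[J](x,t)=\inf_\delta\sup_{\mathrm u}J\big(\x_{x,t}^{\mathrm u,\delta(\mathrm u)},t\big).
\]
Here $\x_{x,t}^{\mathrm u,\mathrm d}$ is the trajectory through $(x,t)$, and $\delta$ ranges over the non-anticipative disturbance strategies.

\subsection{Tasks and their known decompositions}

Fix a horizon $T$.
All target and constraint functions are continuous.
Abbreviating $r(\x(s),s)$ by $r[s]$, the reach-avoid, sequential reach-avoid, and reach always-avoid functionals are
\begin{align*}
J_\RA[r,q](\x,t)&=\max_{s\in[t,T]}\min\Big\{r[s],\min_{\tau\in[t,s]}q[\tau]\Big\},\\
J_\SRA[r_1,q_1,\dots,r_N,q_N](\x,t)&=\max_{t=s_0\le s_1\le\dots\le s_N\le T}\ \min_{j\in[N]}\min\Big\{r_j[s_j],\min_{\tau\in[s_{j-1},s_j]}q_j[\tau]\Big\},\\
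J_{\mathrm{RAA}}[r,q](\x,t)&=\min\Big\{\max_{s\in[t,T]}r[s],\min_{\tau\in[t,T]}q[\tau]\Big\}.
\end{align*}
We denote their value functions by $V_\RA$, $V_\SRA$, and $V_{\mathrm{RAA}}$.

A \emph{lattice term function} $p$ of $N$ extended-real variables is a finite combination of coordinates by $\min$ and $\max$.
It defines the task
\[
J_p=p\big(J_\RA[r_1,q],\dots,J_\RA[r_N,q]\big).
\]
The unordered reach-avoid task is the case $p=\min$.
For $K\subseteq[N]$, let $p_K$ be obtained from $p$ by setting the variables in $K$ to $+\infty$.

\begin{lemma}[Corollaries 1 and 3 and Theorem 2 in \cite{hsh}]\label{lem:known}
For every system,
\begin{align}
V_\SRA[r_1,q_1,\dots,r_N,q_N]&=V_\RA\big[\min\{r_1,V_\SRA[r_2,q_2,\dots,r_N,q_N]\},q_1\big]\quad\text{if }q_1\le q_2,\label{eq:sra}\\
V_{\mathrm{RAA}}[r,q]&=V_\RA\big[\min\{r,V_{\mathrm A}[q]\},q\big],\label{eq:raa}\\
V[J_p]&=V_\RA\Big[\max_{i\in[N]}\min\{r_i,V[J_{p_{\{i\}}}]\},q\Big],\label{eq:latt}
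\end{align}
where $V_{\mathrm A}[q]$ is the value function of the avoid functional $\min_{\tau\in[t,T]}q[\tau]$.
\end{lemma}

\subsection{Calls and procedures}

Our solver handles the generalized reach-avoid task of \cite{gra}, which includes the reach, avoid, reach-avoid, and terminal-set tasks.
A \emph{call} is a tuple $Q=(r,q,\ell;T)$, where $T\in\R$ is any horizon and $r:\R^{n+1}\to[-\infty,\infty)$, $q:\R^{n+1}\to(-\infty,\infty]$, and $\ell:\R^n\to\R$ are continuous.
Its \emph{answer} is the function $V_Q=V[J_Q]$ on $\R^n\times(-\infty,T]$, where
\[
J_Q(\x,t)=\max\Big\{J_\RA[r,q](\x,t),\ \min\big\{\ell(\x(T)),\min_{\tau\in[t,T]}q[\tau]\big\}\Big\}.
\]
Replacing $r$ by $\min\{r,q\}$ does not change $J_Q$, so we assume that $r\le q$ in every call.

\begin{lemma}[Lemmas 3 and 4, Corollary 1, and Theorems 2 and 3 in \cite{gra}]\label{lem:gra}
Let $Q=(r,q,\ell;T)$ be a call.
\begin{itemize}
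\item[(i)] $V_Q$ is continuous and real-valued. For $S\le T$, it agrees on $\{t\le S\}$ with the answer to $(r,q,V_Q(\cdot,S);S)$.
\item[(ii)] There is a call $Q'$, depending only on $Q$, such that $V[-J_Q]=V_{Q'}$.
\item[(iii)] Suppose that $f$ is continuous, and let $H(z,\lambda)=\max_u\min_d\lambda\cdot f(x,u,d,t)$.
Then $V_Q$ is the unique continuous function $v$ with $r\le v\le q$ and $v(\cdot,T)=\min\{q(\cdot,T),\max\{r(\cdot,T),\ell\}\}$ such that, for $t<T$,
\begin{equation}\label{eq:visc}
\begin{aligned}
\nu+H(z,\lambda)&\ge0\quad\text{if }v(z)>r(z)\text{ and }(\lambda,\nu)\in D^+v(z),\\
\nu+H(z,\lambda)&\le0\quad\text{if }v(z)<q(z)\text{ and }(\lambda,\nu)\in D^-v(z).
\end{aligned}
\end{equation}
Here $D^+$ and $D^-$ are the super- and subdifferentials in $(x,t)$.
\end{itemize}
\end{lemma}

\begin{definition}[Procedure]
A \textbf{procedure} works in \textbf{rounds}.
In each round it submits finitely many calls, chosen as an arbitrary function of the answers from earlier rounds.
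On stopping, it returns an output that is an arbitrary function of all the answers.
It \textbf{uses at most} $k$ rounds (or calls) if it does so on every system.
It is \textbf{exact} for $J$ if its output is $V[J]$ for every system on $\R^n$.
\end{definition}

A procedure may be designed for one particular task, with full knowledge of its targets and constraints.
Every finite formula in the operators $V_\RA$ and $V_{\mathrm A}$ is a procedure.
So are schemes that also differentiate, shift, or otherwise transform the functions they obtain.
Solving a game with additional state variables or modified dynamics is not a call.

\subsection{Perturbed single integrators}

Let $\E$ be the Fr\'echet space of smooth real functions of the phase point whose derivatives of every order are bounded.
For $a\in\E$, let
\[
H_a(z,\lambda)=\|\lambda\|\big(1+a(z,\lambda/\|\lambda\|)\big),\qquad f_a(x,u,t)=\|u\|\,\nabla_\lambda H_a\big((x,t),u\big)\quad(\|u\|\le1),
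\]
extended by zero at $\lambda=0$ and $u=0$.
Thus $f_0(x,u,t)=u$.

We only consider $a$ in a convex open neighborhood $\A_0$ of $0$, taken small in $C^2$.
Then $H_a(z,\cdot)$ is the support function of a smooth, strictly convex body that lies in $B(0,2)$ and has the origin in its interior, and $\nabla_\lambda H_a(z,\cdot)$ maps $\Sph$ bijectively onto its boundary.
Consequently, $\dot\x=f_a(\x,\mathrm u,t)$ is a disturbance-free system whose velocity set is this body and whose Hamiltonian is $H_a$.

We refer to its trajectories as \emph{$a$-trajectories}, and write $V_Q^a$ for its answers.
All $a$-trajectories have speed at most $2$.
If $a\le b$, then every $a$-trajectory is a $b$-trajectory.
By Gr\"onwall's inequality, $V_Q^a(z)$ is jointly continuous in $(a,z)$.

\section{Lower Bound Theorems}

\subsection{The number of rounds}

Our bounds on rounds all come from one problem, in which the state must shuttle between the walls $x_1=1$ and $x_1=-1$.
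Given $N\in\N$, set
\[
\sigma_j=(-1)^{N-j},\qquad g_j(x)=\sigma_jx_1-1,\qquad\tau_j=-2(N-j),\qquad t_0=1-2N.
\]
A unit-speed trajectory that leaves the origin at time $t_0$ can just touch the wall $g_j=0$ at time $\tau_j$ for each $j\in[N]$.
We define
\[
w^a(x)=\sup_{\x}\ \max_{t_0\le s_1\le\dots\le s_N\le0}\ \min_{j\in[N]}g_j(\x(s_j)),
\]
where the supremum is over the $a$-trajectories with $\x(t_0)=x$.

\begin{theorem}\label{thm:rounds}
Let $n\ge2$ and $N\in\N$.
There are an open ball $X$ about the origin and an arbitrarily small neighborhood $\A_0$ with the following properties.
\begin{itemize}
\item[(i)] For $a\in\A_0$ and $x\in X$, we have $|w^a(x)|<1/2$.
Moreover, there are an $a$-trajectory $\x$ from $(x,t_0)$ and times $s_j$ such that $|s_j-\tau_j|<1/4$, $s_N=0$, and $g_j(\x(s_j))=w^a(x)$ for all $j\in[N]$.
\item[(ii)] For every procedure that uses at most $N-1$ rounds, there are $a,b\in\A_0$ for which it receives identical answers, although $w^a(x)\ne w^b(x)$ for some $x\in X$.
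\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{app:rounds} of the appendix.
\end{proof}

The obstruction arises at the walls.
Any bundle of optimal trajectories, however thin, crosses itself where it turns around, so the value depends on the Hamiltonian in two directions at the same points.
A call sees at most one of them.
Changing the speed in the other direction leaves the answer unchanged, but it deflects the optimal trajectories on the preceding legs into directions that the call has not seen either.
A round can therefore resolve only one more leg, regardless of how many calls it contains.

\subsection{The number of calls}

The recursion \eqref{eq:latt} introduces a subtask for each set $K$ of targets already reached.
Different sets may leave the same subtask, so we count only the distinct ones.

\begin{definition}[Residuals]
A \textbf{residual} of a lattice term function $p$ is a function $p_K$, $K\subseteq[N]$, that is not identically $+\infty$.
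We let $\mu(p)$ be the number of distinct residuals.
\end{definition}

\begin{theorem}\label{thm:calls}
Let $n\ge2$, and let $p$ be a lattice term function of $N$ variables.
For all continuous $r_1,\dots,r_N,q$, some exact procedure for $J_p$ uses at most $\mu(p)$ calls and $N$ rounds.
Conversely, there are a horizon, Lipschitz functions $r_1,\dots,r_N$, and a constant $q$ for which no exact procedure for $J_p$ uses at most $\mu(p)-1$ calls.
\end{theorem}
\begin{proof}
See Section \ref{app:calls} of the appendix.
\end{proof}

In the worst case, then, the only saving available in \eqref{eq:latt} is to avoid solving the same subtask twice.
For instance, reaching at least $k$ of $N$ targets costs $\sum_{i<k}\binom Ni$ calls.

\section{Optimality of the decompositions for various tasks}

We now apply these theorems to the three tasks treated in \cite{hsh}.
Throughout, $n\ge2$, and a worst case is taken over both the task data and the system.
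For each bound on rounds, we set $T=0$ and choose data for which the value at $(x,t_0)$ equals $w^a(x)$ whenever $a\in\A_0$ and $x\in X$.
The bound then follows from Theorem \ref{thm:rounds}(ii).

\subsection{The sequential reach-avoid task}

\begin{corollary}[Sequential Reach-Avoid]\label{cor:sra}
For $N$-stage sequential reach-avoid tasks with $q_1\le\dots\le q_N$, an exact procedure needs $N$ rounds, and hence $N$ calls, in the worst case.
This holds even for time-invariant affine targets and constant constraints.
Algorithm 1 of \cite{hsh} attains both bounds.
\end{corollary}
\begin{proof}
With $r_j=g_j$ and $q_j=1$, the value at $(x,t_0)$ is $\min\{1,w^a(x)\}=w^a(x)$.
The cited algorithm iterates \eqref{eq:sra} and makes $N$ calls.
\end{proof}

\subsection{The unordered reach-avoid task}

\begin{corollary}[Unordered Reach-Avoid]\label{cor:ura}
For unordered reach-avoid tasks with $N$ targets, an exact procedure needs $2^N-1$ calls in the worst case, and $N$ rounds in the worst case.
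Algorithm 2 of \cite{hsh} attains both bounds.
\end{corollary}
\begin{proof}
The residuals of $p=\min$ are the minima over the nonempty subsets of $[N]$, so Theorem \ref{thm:calls} gives the first bound.
The cited algorithm makes one call per subset, and subsets of equal size can share a round.

For the second bound, take $q=1$ and $r_j(x,t)=\min\{g_j(x),1-2|t-\tau_j|\}$.
The trajectory in Theorem \ref{thm:rounds}(i) scores at least $w^a(x)$.
Suppose that some $a$-trajectory from $(x,t_0)$ scores more.
Then there are times $s_j$ with $r_j[s_j]>w^a(x)>-1/2$.
These satisfy $|s_j-\tau_j|<3/4$ and are therefore increasing, which contradicts the definition of $w^a(x)$.
\end{proof}

\subsection{The reach always-avoid task}

\begin{corollary}[Reach Always-Avoid]\label{cor:raa}
For reach always-avoid tasks, an exact procedure needs two rounds in the worst case.
Formula \eqref{eq:raa} attains this bound with two calls.
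\end{corollary}
\begin{proof}
Take $N=2$, $r=g_1$, and $q(x,t)=g_2(x)-2t$.
Since $q$ is non-increasing along every $a$-trajectory, the score is $\min\{\max_sg_1(\x(s)),g_2(\x(0))\}$.
This is at most $w^a(x)$, with equality for the trajectory in Theorem \ref{thm:rounds}(i).
\end{proof}

\section{No finite decomposition without monotonicity}

In the absence of a disturbance, \eqref{eq:sra} holds for arbitrary constraints, because the suprema over the control and the switching time can be exchanged (see \cite{bellman} for the discrete-time rule).
A two-stage task then takes two calls.
The counter-example in \cite{hsh} shows that, with a disturbance, these particular two calls can give the wrong value.
We show that no other finite formula can replace them.
The idea is that a two-stage task can be restarted after each failure, so that the disturbance must solve the shuttle problem in order to defeat every attempt.

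\begin{theorem}\label{thm:none}
Let $n\ge2$ and $T=0$.
There are locally Lipschitz functions $r_1,q_1,r_2,q_2$ such that, for every $N\in\N$, no procedure that uses at most $N-1$ rounds outputs
$V_\SRA[r_1,q_1,r_2,q_2](\cdot,1-2N)$
for all systems on $\R^n$, or even for all systems without control.
In particular, no exact procedure for this task uses a bounded number of rounds.
\end{theorem}

\begin{proof}
Let $F_1=\{-2i-\frac12:i=0,1,\dots\}$ and $F_2=\{-2i+\frac12:i=1,2,\dots\}$, and put $\rho_k(t)=1-8\operatorname{dist}(t,F_k)$.
Let $\sigma(t)=(-1)^i$ when $|t+2i|\le\frac12$ for an integer $i$, and interpolate linearly between these intervals.
We define
\[
r_1=\rho_1(t),\qquad q_1=1,\qquad r_2=\max\{\rho_2(t),\,1-x_1+2t\},\qquad q_2=1-\sigma(t)x_1.
\]
These functions do not depend on $N$.

Fix $N$, take $X$ and $\A_0$ from Theorem \ref{thm:rounds}, and consider the systems $\dot\x=f_a(\x,\mathrm d,t)$, in which the disturbance steers.
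The value of any functional is now its infimum over the $a$-trajectories.
By Lemma \ref{lem:gra}(ii), the answer to a call $Q$ is $-V^a_{Q'}$, so Theorem \ref{thm:rounds}(ii) applies to these systems as well.
It remains to show that $V_\SRA(x,t_0)=-c$ for $a\in\A_0$ and $x\in X$, where $c=w^a(x)$.
Note that $q_2=-g_j$ during $I_j:=[\tau_j-\frac12,\tau_j+\frac12]\cap(-\infty,0]$.

($\ge$) Let $\x$ be any $a$-trajectory from $(x,t_0)$.
By the definition of $w^a$, there is a $j$ such that $g_j(\x(\cdot))\le c$ throughout $I_j$.
At the left endpoint of $I_j$ we have $r_1=1$.
At the right endpoint we have $r_2\ge1$ if $j<N$, and $r_2\ge q_2$ if $j=N$.
Using these endpoints as the two reach times gives $J_\SRA(\x,t_0)\ge\min\{1,-c\}=-c$.

($\le$) Take $\x$ and $s_1,\dots,s_N$ from Theorem \ref{thm:rounds}(i), and suppose that reach times $s\le s'$ give a score greater than $-c$.
Along $\x$, the function $1-x_1+2t$ is non-decreasing, and it equals $-c$ at time $0$.
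Hence both $\rho_1(s)$ and $\rho_2(s')$ exceed $-c>-\frac12$.
It follows that $s$ is within $\frac14$ of $\tau_j-\frac12$ for some $j\in[N]$, and that $s'$ is within $\frac14$ of a point of $F_2$.
Since $s'\ge s$, that point is at least $\tau_j+\frac12$.
Thus $s<s_j<s'$.
But $q_2[s_j]=-c$, which is a contradiction.
\end{proof}

\begin{remark}
The restriction $n\ge2$ is substantive.
For a scalar system with continuous dynamics, the answers to the calls $(-\infty,\infty,\pm x;T)$ have as level curves the solutions of $\dot\x=\pm H((\x,t),\pm1)$.
They therefore determine $H$, and with it every other answer with horizon at most $T$.
For such systems, all the tasks of the preceding section take one round of two calls.
\end{remark}

\begin{remark}
Our theorems concern exact identities, and the systems used to prove them are time-varying, as \cite{hsh} permits.
The two indistinguishable systems may have very close values, so we obtain no lower bound for approximation to a given tolerance.
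Theorem \ref{thm:none} also does not exclude unbounded iterations, coupled systems of equations, or state augmentation.
\end{remark}

\appendix

\subsection{What a call reveals}\label{app:reveal}

A \emph{class} is a nonempty set of the form
\[
\A=\{a\in\A_0:a(\zeta)\in I(\zeta)\text{ for every phase point }\zeta\},
\]
where each $I(\zeta)$ is a closed, possibly unbounded, interval.
A class is convex.
It is also a Baire space, being an open subset of a closed subset of $\E$.
For fixed $v$, each inequality in \eqref{eq:visc} either does not involve $a$ or bounds $a$ at one phase point.
Hence the members of a class that give the same answers as a given member again form a class.

Let $\Omega=\Omega(\A)$ be the set of phase points at which two members of $\A$ differ.
This is the open set on which the Hamiltonian is still undetermined.
We say that $a\in\A$ is \emph{central} if for every compact $C\subseteq\Omega$ there is an $\varepsilon>0$ such that $[a(\zeta)-\varepsilon,a(\zeta)+\varepsilon]\subseteq I(\zeta)$ for all $\zeta\in C$.

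\begin{lemma}\label{lem:central}
The central members are comeager in $\A$.
If $a$ is central and $O$ has compact closure in $\Omega$, then $a$ has an open neighborhood $\mathcal O$ in $\E$ with the following property: whenever two members of $\mathcal O$ agree outside $O$ and one lies in $\A$, so does the other.
\end{lemma}
\begin{proof}
For a fixed $C$, the condition in the definition is open in $a$.
Each $\zeta\in C$ has a neighborhood on which the condition holds for the midpoint of two members that differ at $\zeta$.
It therefore holds on $C$ for an average $\bar a$ of finitely many such midpoints.
It then holds for $(1-\eta)a+\eta\bar a$ whenever $a\in\A$ and $0<\eta\le1$, and thus on a dense set.
Exhausting $\Omega$ by compact sets proves the first assertion.
For the second, take $C=\bar O$ and $\mathcal O=\{b\in\A_0:\sup|b-a|<\varepsilon\}$.
\end{proof}

We say that a call $Q$ is \emph{blind} at $(a,\zeta)$ if there are neighborhoods $\mathcal N$ of $a$ in $\A$ and $O$ of $\zeta$ such that $V_Q^b=V_Q^{b'}$ for all $b,b'\in\mathcal N$ that agree outside $O$.
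This is an open condition on $(a,\zeta)$.
Let $\Theta_Q(a,z)$ be the set of $\theta\in\Sph$ for which $Q$ is not blind at $(a,(z,\theta))$.

\begin{lemma}[One direction per point]\label{lem:one}
Let $\A$ be a class and $Q$ a call.
For every $a$ in a comeager subset of $\A$, we have $|\Theta_Q(a,z)|\le1$ for a comeager set of $z$.
\end{lemma}
\begin{proof}
The graph of $\Theta_Q$ is closed, so for each $\eta>0$ the condition $\operatorname{diam}\Theta_Q(a,z)<\eta$ is open (with $\operatorname{diam}\varnothing=0$).
The pairs with $|\Theta_Q(a,z)|\le1$ thus form a $G_\delta$ set.
By the Kuratowski--Ulam theorem \cite[Ch.~15]{oxtoby}, it suffices to show that this set is dense.

Let $\mathcal N\subseteq\A$ be nonempty, convex, and relatively open, and let $B$ be an open ball in space-time.
We seek such a pair in $\mathcal N\times B$, and may shrink both sets.
Write $Q=(r,q,\ell;T)$ and $V^a=V^a_Q$.
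The call is blind at all times after $T$, so we may assume that $B\subseteq\{t<T\}$.

\noindent[Step 1]
Suppose that $r(z)<V^a(z)<q(z)$ holds nowhere on $\mathcal N\times B$.
If $r=q$ on $B$, then $V^a=r$ there.
Otherwise, shrink $B$ so that $r<q$ on it.
By connectedness, either $V^a=r$ throughout $\mathcal N\times B$ or $V^a=q$ throughout.
In every case, the restriction of $V^a$ to $B$ is independent of $a\in\mathcal N$.

Now let $b,b'\in\mathcal N$ agree outside $B\times\Sph$.
Then $V^b$ satisfies \eqref{eq:visc} for $H_{b'}$: inside $B$ because $V^b=V^{b'}$ there, and outside $B$ because $H_b=H_{b'}$ there.
By uniqueness, $V^b=V^{b'}$.
Thus $\Theta_Q$ is empty on $\mathcal N\times B$.

\noindent[Step 2]
In the remaining case, we can shrink $\mathcal N$ and $B$ so that $r<c_-<V^a<c_+<q$ on $\mathcal N\times B$ for some constants $c_\pm$.
Lemma \ref{lem:gra}(i) then gives
\[
V^a(x,t)=\max\{V^a(\x(\bar t),\bar t):\x\text{ is an $a$-trajectory from }(x,t)\}
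\]
whenever all these trajectories stay in $B$ until time $\bar t$.
The maximum is attained because the velocity sets are compact and convex.
Thus $V^a$ is non-increasing along $a$-trajectories in $B$, and is constant along a maximizing one.

We will use a standard fact.
If all supergradients of a continuous function on an open convex set lie in a closed convex cone, then the function is non-decreasing in every direction of the dual cone \cite{csw}.
Its subgradients consequently lie in the original cone too.

If no $V^a$ with $a\in\mathcal N$ has a nonzero spatial supergradient in $B$, this fact, applied to the cone $\{0\}$, shows that only $\lambda=0$ occurs in \eqref{eq:visc} on $B$.
These inequalities do not involve the Hamiltonian, so $\Theta_Q$ is again empty.
We may therefore fix $a\in\mathcal N$ and $z^*=(x^*,t^*)\in B$ such that $V^a(\cdot,t^*)$ has a nonzero supergradient at $x^*$.
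Choose $\bar t>t^*$ and a ball $B'\subseteq B\cap\{t<\bar t\}$ about $z^*$ such that all trajectories from $B'$ stay in $B$ until time $\bar t$.

\noindent[Step 3]
Let $b\in\mathcal N$ and $(x,t)\in B'$, and let $\lambda\ne0$ be a supergradient of $V^b(\cdot,t)$ at $x$.
We claim that every $b$-trajectory $\x$ from $(x,t)$ along which $V^b$ is constant until time $\bar t$ is the characteristic
\begin{equation}\label{eq:char}
\dot\x=\nabla_\lambda H_b,\qquad\dot\lambda=-\nabla_xH_b
\end{equation}
with initial costate $\lambda$.

Indeed, let $\varphi\in C^1$ touch $V^b(\cdot,t)$ from above at $x$, with $\nabla\varphi(x)=\lambda$.
Every $b$-trajectory $\mathrm y$ that is close to $\x$ and has $\mathrm y(\bar t)=\x(\bar t)$ satisfies
\[
\varphi(\mathrm y(t))\ge V^b(\mathrm y(t),t)\ge V^b(\x(\bar t),\bar t)=\varphi(\x(t)).
\]
In reversed time, $\x$ is thus a local minimizer of a free-endpoint problem with cost $\varphi$.
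Pontryagin's principle gives a nonvanishing costate, equal to $\lambda$ at time $t$, whose product with the velocity is maximal.
The maximizing control is the normalized costate, which yields \eqref{eq:char}.

Since a trajectory of this kind exists by Step 2, it also follows that $V^b$ is constant along the characteristic.

\noindent[Step 4]
Let $\x$ be the characteristic obtained from $(a,z^*)$.
Let $z_1\in B'$ be a later point on it, and let $\theta_1$ be its normalized costate there.
Suppose that $(b_k,z_k)\to(a,z_1)$ and that $V^{b_k}$ has a nonzero spatial supergradient at $z_k$ whose direction tends to $\theta$.
By Step 3 and continuous dependence, $V^a$ is constant until time $\bar t$ along the characteristic from $(z_1,\theta)$.

Follow $\x$ from $z^*$ to $z_1$, and this characteristic afterwards.
By Step 3 at $z^*$, the resulting trajectory is $\x$ itself.
Hence $\nabla_\lambda H_a(z_1,\theta)=\nabla_\lambda H_a(z_1,\theta_1)$, and so $\theta=\theta_1$.

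Let $\Gamma$ be any small closed spherical cap centered at $\theta_1$.
We have shown that, for all $b\in\A$ near $a$, the spatial supergradients of $V^b$ in some fixed ball $B''$ about $z_1$ lie in the convex cone generated by $\Gamma$.
By Step 2, so do the subgradients.
Changing $b$ within $B''\times(\Sph\setminus\Gamma)$ therefore preserves \eqref{eq:visc} for $V^b$, and hence preserves the answer.
Thus $\Theta_Q(a,z_1)\subseteq\Gamma$.
As $\Gamma$ was arbitrary, $\Theta_Q(a,z_1)\subseteq\{\theta_1\}$.
\end{proof}

Steps 3 and 4 adapt the classical argument that a value function is differentiable along the interior of an optimal trajectory \cite{cs}.
Here the data are only continuous, and the system varies along with the point.

A class is \emph{$k$-probed} if, for a comeager set of $z$, at most $k$ directions $\theta$ satisfy $(z,\theta)\notin\Omega$.
The class $\A_0$ is $0$-probed.
Given a round of calls, a member of a class is \emph{generic} if it is central and satisfies the conclusion of Lemma \ref{lem:one} for each call of the round.
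Generic members are dense in the class.

\begin{lemma}\label{lem:answer}
Let $\A$ be $k$-probed, let $a$ be generic for $Q_1,\dots,Q_l$, and let $\A'$ consist of the members of $\A$ that answer these calls as $a$ does.
If $\zeta\in\Omega(\A)$ and every $Q_i$ is blind at $(a,\zeta)$, then $\zeta\in\Omega(\A')$.
In particular, $\A'$ is $(k+l)$-probed.
\end{lemma}
\begin{proof}
Take $\beta\in\E$ with $\beta(\zeta)\ne0$, supported in a sufficiently small neighborhood of $\zeta$.
For small $\varepsilon$, Lemma \ref{lem:central} gives $a+\varepsilon\beta\in\A$, and blindness gives $a+\varepsilon\beta\in\A'$.
The last assertion follows by intersecting $l+1$ comeager sets of points $z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rounds}}\label{app:rounds}

\begin{proof}
\noindent[Step 1]
We first construct smooth solutions $W_1^a,\dots,W_N^a$ of
\begin{equation}\label{eq:hj}
\partial_tW+H_a(z,\nabla W)=0
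\end{equation}
such that $W_N^a(\cdot,0)=g_N$ and, for $j<N$, $W_j^a=g_j$ on the zero set of $h_j^a:=g_j-W_{j+1}^a$.
For $a=0$, substitution shows that these conditions are met by
\[
W_j^0(x,t)=\frac{g_j(x)+\tau_j-t}{2(N-j)+1}.
\]
The characteristics of $W_j^0$ have velocity $\sigma_je_1$.
Along them, $g_j$ increases at a constant positive rate, while $W_{j+1}^0$ and $g_{j-1}$ (when defined) decrease at constant positive rates.

Choose closed balls $D_1,\dots,D_N$ in space-time as follows.
The interior of $D_1$ contains all trajectories on $[t_0,0]$ that start in the closed unit ball and have speed at most $2$.
The interior of $D_{j+1}$ contains $D_j$ and its projection onto $\{h_j^0=0\}$ along $(\sigma_je_1,1)$.

At $a=0$, each of the above Cauchy problems is noncharacteristic, and its characteristics parametrize space-time by an affine bijection.
Noncharacteristic data and invertibility of the parametrization both persist on compact sets under small smooth perturbations.
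For small $\A_0$, the method of characteristics \cite[Sec.~3.2]{evans} therefore gives $W_j^a$ on $D_j$, successively for $j=N,\dots,1$.
Each $W_j^a$ and its derivatives depend continuously on $a$, and the strict monotonicity properties above persist.
We put
\[
\theta_j^a=\frac{\nabla W_j^a}{\|\nabla W_j^a\|},\qquad\zeta_j(a,z)=(z,\theta_j^a(z)),\qquad v_j^a(z)=\nabla_\lambda H_a(z,\theta_j^a(z)).
\]
Both $\theta_j^a$ and $v_j^a$ are close to $\sigma_je_1$.

Along a characteristic of $W_j^a$, the function $W_j^a$ is constant, $g_j$ strictly increases, and $W_{j+1}^a$ strictly decreases.
All three agree where it crosses $\{h_j^a=0\}$.
Hence, on $D_1$,
\begin{equation}\label{eq:between}
W_j^a\ge\min\{g_j,W_{j+1}^a\},\quad\text{with strict inequality where }g_j\ne W_{j+1}^a.
\end{equation}
Similarly, $W_N^a\ge g_N$ for $t\le0$.
Along any $a$-trajectory in $D_1$,
\begin{equation}\label{eq:decrease}
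\frac{d}{dt}W_j^a=\nabla W_j^a\cdot\dot\x-H_a(z,\nabla W_j^a)\le0.
\end{equation}
Backward induction on $j$ now shows that, for such a trajectory and any times $t\le s_j\le\dots\le s_N\le0$,
\begin{equation}\label{eq:verify}
W_j^a(\x(t),t)\ge\min_{i\ge j}g_i(\x(s_i)).
\end{equation}

\noindent[Step 2]
The \emph{ray} of $(a,x)$ starts at $x$ at time $s_0=t_0$.
It follows $v_1^a$ until the time $s_1$ at which $h_1^a=0$, then follows $v_2^a$ until the time $s_2$ at which $h_2^a=0$, and so on, ending at time $s_N=0$.
Its \emph{leg $j$} is the part with $s_{j-1}<t<s_j$.

For $(a,x)=(0,0)$ we have $s_j=\tau_j$ and $W_1^0(0,t_0)=0$.
The function $h_j^a$ has positive derivative along $v_j^a$ and negative derivative along $v_{j+1}^a$.
For small $\A_0$ and $X$, the rays are therefore well defined and depend continuously on $(a,x)$, with $|s_j-\tau_j|<1/4$ and $|W_1^a(x,t_0)|<1/2$.
By construction, both $g_j(\x(s_j))$ and the value of $W_j^a$ on leg $j$ equal $W_1^a(x,t_0)$.
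Together with \eqref{eq:verify}, this shows that $w^a(x)=W_1^a(x,t_0)$ and proves (i).

Let $\Lambda_j$ be the set of pairs $(a,z)$ such that $z$ lies on leg $j$ of the ray of $(a,x)$ for some $x\in X$.
The crossings are transversal, so rays can also be traced backward.
Hence $\Lambda_j$ is open, and the starting point $x$ is a uniquely determined continuous function on $\Lambda_j$.
Transversality also gives the following \emph{overlap property}.
If $z$ is sufficiently close to the end of leg $j<N$ of the ray of $(a,x)$ and $h_j^a(z)<0$, then $(a,z)\in\Lambda_j\cap\Lambda_{j+1}$, and both corresponding starting points are close to $x$.

We say that a ray \emph{meets} a set $O$ of phase points at a given time if its position $z$ at that time lies on some leg $j$ and $\zeta_j(a,z)\in O$.

\noindent[Step 3]
We next show that a local increase in speed strictly increases the value.
Let $z$ lie on leg $j$ of a ray for $a$, or be its starting point with $j=1$.
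Let $\beta\in\E$ be non-negative, and suppose that the ray meets $\{\beta>0\}$ at a later point $z'$, on leg $j'$.
We claim that
\begin{equation}\label{eq:gain}
W_j^b(z)>W_j^a(z)\quad\text{for }b=a+\varepsilon\beta\text{ and all small }\varepsilon>0.
\end{equation}

Let $c=W_j^a(z)$.
The ray is a $b$-trajectory, so \eqref{eq:verify} gives $W_{j'}^b(z')\ge c$.
The derivative of $W_{j'}^b$ along the ray at $z'$ is at most $(H_a-H_b)(z',\nabla W_{j'}^b(z'))$.
This is negative for small $\varepsilon$, since $\theta_{j'}^b\to\theta_{j'}^a$.
By \eqref{eq:decrease}, $W_{j'}^b>c$ at all earlier points of that leg, including its beginning.
If $j'>j$, then $g_{j'-1}=c$ at that beginning, so \eqref{eq:between} gives $W_{j'-1}^b>c$ there.
Continuing backward in this way proves \eqref{eq:gain}.

\noindent[Step 4]
Such a perturbation also turns the rays.
Suppose that $(a,z)\in\Lambda_j$ and that the corresponding ray meets an open set $O$ later than $z$.
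Let $P$ be a set of phase points that contains only finitely many directions over each point of some dense subset of space-time.
We claim that every neighborhood of $(a,z)$ in $\Lambda_j$ contains a pair $(b,\hat z)$ such that $b-a$ is supported in $O$ and $\zeta_j(b,\hat z)\notin P$.

Write $z=(x,t)$, and let $z'$ be the later point at which the ray meets $O$.
Because $n\ge2$, the level set of $W_j^a(\cdot,t)$ through $x$ contains an arbitrarily short smooth arc from $z$ to some $z_1\ne z$.
The rays through $z$ and $z_1$ are distinct, and at the time of $z'$ they are on legs with the same index.
By uniqueness of starting points, the ray through $z_1$ misses $z'$.

Choose $\beta$ as in Step 3, supported in $O$ and vanishing over a space-time neighborhood of the ray through $z_1$.
Let $b=a+\varepsilon\beta$ with $\varepsilon>0$ small.
The ray for $b$ whose leg $j$ passes through $z_1$ stays in that neighborhood, so it is an $a$-trajectory.
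By \eqref{eq:verify} and \eqref{eq:gain},
\[
W_j^b(z_1)\le W_j^a(z_1)=W_j^a(z)<W_j^b(z).
\]
Thus $W_j^b$ is not constant on the arc, and $\theta_j^b\ne\theta_j^a$ on a neighborhood of one of its points.
Choose $\hat z$ in that neighborhood over which $P$ is finite.
The path $\eta\mapsto\theta_j^{a+\eta\beta}(\hat z)$, $0\le\eta\le\varepsilon$, is continuous and nonconstant, so it takes infinitely many values.
For some $\eta$, the pair $(a+\eta\beta,\hat z)$ is as claimed.

We record a consequence for a class $\A$ that is $k$-probed for some finite $k$.
From now on, the first member of each pair is restricted to $\A$, and openness is relative to $\A$.
\begin{itemize}
\item[($*$)] Let $\mathcal V\subseteq\Lambda_j$ be nonempty and open, and suppose that the ray of each $(a,z)\in\mathcal V$ meets $\Omega$ later than $z$.
Then $\zeta_j\in\Omega$ on a nonempty open subset of $\mathcal V$.
\end{itemize}
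To see this, choose $(a,z)\in\mathcal V$ with $a$ central.
Apply the claim with $P$ the complement of $\Omega$ and with $O$ having compact closure in $\Omega$.
The resulting $b$ lies in $\A$ by Lemma \ref{lem:central}, and the condition $\zeta_j\in\Omega$ is open.

\noindent[Step 5]
Say that leg $m$ is \emph{unresolved} for $\A$ if some ray of some member of $\A$ meets $\Omega(\A)$ on leg $m$.
Suppose that $\A$ is $k$-probed and that leg $m\ge2$ is unresolved.
We show that any round $Q_1,\dots,Q_l$ can be answered so that the new class is $(k+l)$-probed and leg $m-1$ is unresolved for it.

Let $\mathcal V_0$ be the set of $(a,z)\in\Lambda_{m-1}$ for which $\zeta_{m-1}(a,z)\in\Omega$ and the ray meets $\Omega$ on leg $m$.
This set is open, and it is nonempty by ($*$).
Define the open sets
\[
\mathcal V_i=\{(a,z)\in\mathcal V_{i-1}:Q_i\text{ is blind at }(a,\zeta_{m-1}(a,z))\},\qquad i\in[l].
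\]
It suffices to show that $\mathcal V_l$ is nonempty.
Indeed, we can then choose $(a,z)\in\mathcal V_l$ with $a$ generic, answer the round according to $a$, and apply Lemma \ref{lem:answer}.

Suppose inductively that $(a,z)\in\mathcal V_{i-1}$.
Let $x$ be the starting point of its ray, let $t$ be the time of $z$, and let $t'$ be a time on leg $m$ at which the ray meets $\Omega$.
There is an open neighborhood $\mathcal Y$ of $(a,x)$ in $\A\times X$ such that, for each $(b,y)\in\mathcal Y$, the ray of $(b,y)$ meets $\Omega$ at time $t'$, and its point $\bar z$ at time $t$ satisfies $(b,\bar z)\in\mathcal V_{i-1}$.

Consider the pairs $(b,z')\in\Lambda_{m-1}\cap\Lambda_m$ for which the time of $z'$ lies in $(t,t')$ and both corresponding rays come from $\mathcal Y$.
They form an open set, which is nonempty by the overlap property.
Applying ($*$) twice, we obtain a nonempty open subset on which both $\zeta_{m-1}(b,z')$ and $\zeta_m(b,z')$ lie in $\Omega$.
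In this subset, choose a pair with $b$ generic and $|\Theta_{Q_i}(b,z')|\le1$.
The two phase points have nearly opposite directions, so for at least one of them, say $\zeta$, the call $Q_i$ is blind at $(b,\zeta)$.
Let $\bar z$ be the point at time $t$ on the ray corresponding to $\zeta$.
Then $(b,\bar z)\in\mathcal V_{i-1}$.

By blindness and Lemma \ref{lem:central}, there are open neighborhoods $O$ of $\zeta$ and $\mathcal O$ of $b$ in $\E$ such that, within $\mathcal O$, changes supported in $O$ preserve both membership in $\A$ and the answer to $Q_i$ of members of $\A$.
Apply Step 4 at $(b,\bar z)$, taking for $P$ the set of $\zeta'$ for which $Q_i$ is not blind at $(b,\zeta')$.
This is permitted because $b$ is generic.
We obtain $(\hat b,\hat z)\in\mathcal V_{i-1}$ with $\hat b\in\mathcal O$, such that $\hat b-b$ is supported in $O$ and $Q_i$ is blind at $(b,\hat\zeta)$, where $\hat\zeta=\zeta_{m-1}(\hat b,\hat z)$.

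It remains to transfer this blindness from $b$ to $\hat b$.
Let $b_1,b_2\in\A$ be close to $\hat b$ and agree outside a small neighborhood of $\hat\zeta$.
Subtracting $\hat b-b$ from both keeps them in $\A$ and leaves their answers to $Q_i$ unchanged.
The results are close to $b$ and agree outside the same neighborhood, so their answers coincide.
Hence $Q_i$ is blind at $(\hat b,\hat\zeta)$, and $(\hat b,\hat z)\in\mathcal V_i$.

\noindent[Step 6]
The class $\A_0$ is $0$-probed, and leg $N$ is unresolved for it.
Answer the rounds of the procedure as in Step 5, adding empty rounds if it stops early.
After $N-1$ rounds, we have a class $\A$ whose members all give the same answers and for which leg $1$ is unresolved.

Meeting $\Omega$ is an open condition, so the ray of some $(a,x)$ with $a$ central meets $\Omega$.
Choose $\beta$ as in Step 3, with compact support in $\Omega$.
For small $\varepsilon>0$, Lemma \ref{lem:central} gives $b=a+\varepsilon\beta\in\A$, and \eqref{eq:gain} gives $w^b(x)>w^a(x)$.
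This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:calls}}\label{app:calls}

\begin{proof}
By distributivity, each residual has the form $\pi(y)=\max_{S\in\mathcal S_\pi}\min_{i\in S}y_i$, where $\mathcal S_\pi$ is a nonempty antichain of nonempty sets.
In particular, $\pi$ is a lattice term function of the variables on which it depends.

\noindent[Part 1]
For the upper bound, apply \eqref{eq:latt} to $\pi$ as a function of those variables only.
Each $\pi_{\{i\}}$ that appears is either $+\infty$ or a residual of $p$ that depends on fewer variables.
Treating the residuals that depend on exactly $j$ variables in round $j$ takes $\mu(p)$ calls and at most $N$ rounds.

\noindent[Part 2]
For the lower bound, we build one bundle of optimal trajectories for each residual, and make all the bundles cross in a common region.
Let $T=1$.

\noindent[Step 1]
For each residual $\pi$, fix a set $K_\pi$ with $p_{K_\pi}=\pi$.
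Choose distinct unit vectors $e_\pi$, unit vectors $e_\pi^\perp$ orthogonal to them, and $\rho\in(0,1)$ such that the balls $B(e_\pi,3\rho)$ are disjoint.
We also choose the following.
\begin{itemize}
\item Lipschitz functions $\chi_\pi:\R^n\to[0,1]$ that equal $1$ on $B(e_\pi,\rho/2)$ and vanish outside $B(e_\pi,\rho)$.
\item Affine functions $g_\pi(x)=c_\pi+e_\pi\cdot x$, where $c_\pi\ge10$, and $c_\pi\ge c_{\pi'}+10$ whenever $\pi\ge\pi'$ and $\pi\ne\pi'$.
\item Lipschitz paths $\psi_\pi:\R\to[0,1]^N$ of period $\rho/8$ that visit every $\mathbf 1_S$ with $S\in\mathcal S_\pi$ and satisfy $\pi\circ\psi_\pi=1$. It suffices to move along the segments joining these vectors to $\mathbf 1_{[N]}$.
\item A Lipschitz vector field $\phi$ with $\|\phi\|\le\rho/8$ that equals $(\rho/8)e_\pi^\perp$ on $B(e_\pi,2\rho)$.
\end{itemize}
We consider the systems
\begin{equation}\label{eq:twophase}
\dot\x=f_a(\x,\mathrm u,t)\quad(t<0),\qquad\dot\x=\mathrm d\,\phi(\x)\quad(t\ge0),\qquad\mathcal D=[-1,1].
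\end{equation}
Define the $\R^N$-valued functions
\[
R(x)=\sum_\pi\chi_\pi(x)\,g_\pi(x)\,\psi_\pi(e_\pi^\perp\cdot x),\qquad E(x)=M\sum_\pi\chi_\pi(-x)\,\mathbf 1_{K_\pi},
\]
where $M$ is an upper bound for the components of $R$.
All components of $R$ and $E$ are non-negative and Lipschitz.
With $L$ equal to twice a common Lipschitz constant, set
\[
r_i(x,t)=\max\{E_i(x)-L(t+2),\ R_i(x)-L(1-t)\},\qquad q=M.
\]

\noindent[Step 2]
Consider a trajectory of \eqref{eq:twophase} that starts at time $-2$ from $x\in B(-e_\pi,\rho/8)$.
Along it, the first term of $r_i$ is non-increasing and the second is non-decreasing.
Hence $J_\RA[r_i,q]$ equals $M$ for $i\in K_\pi$ and equals $R_i(\x(1))$ otherwise, so that $J_p=\pi(R(\x(1)))$.
The value at $(x,-2)$ is therefore the supremum of $G_\pi(\x(0))$ over the $a$-trajectories, where $G_\pi(y)$ is the infimum of $\pi(R(\x(1)))$ over the disturbance signals, starting from $(y,0)$.
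Note that $\|\x(0)\|<6$.

We claim that $G_\pi\le g_\pi$ on $B(0,6)$, with equality on $B(e_\pi,\rho/4)$.
Since $g_\pi>0$ on $B(0,6)$, the inequality follows from three cases.
\begin{itemize}
\item If $y$ lies in none of the balls $B(e_{\pi'},\rho)$, then $\mathrm d=0$ gives the score $0$.
\item If $y\in B(e_{\pi'},\rho)$ and $\pi\ge\pi'$, then $\mathrm d=0$ gives a score of at most $g_{\pi'}(y)\le g_\pi(y)$.
\item If $y\in B(e_{\pi'},\rho)$ and $\pi\not\ge\pi'$, then $\pi(\mathbf 1_S)=0$ for some $S\in\mathcal S_{\pi'}$. The disturbance can shift $e_{\pi'}^\perp\cdot\x$ by any amount up to one period while staying in $B(e_{\pi'},2\rho)$. It can thus end where $\psi_{\pi'}=\mathbf 1_S$, with the score $0$.
\end{itemize}
If $y\in B(e_\pi,\rho/4)$, then every disturbance keeps $\chi_\pi=1$ and leaves $g_\pi$ unchanged, so the score is $g_\pi(y)$.
This proves the claim.

For small $\A_0$, the method of characteristics gives a smooth solution $W_\pi^a$ of \eqref{eq:hj} on $B(0,6)\times[-2,0]$ with terminal data $g_\pi$.
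It depends continuously on $a$, together with its derivatives, and $W_\pi^0=g_\pi-t$ has characteristic velocity $e_\pi$.
Shrinking $\A_0$, we may assume that the characteristics that start in $B(-e_\pi,\rho/8)$ at time $-2$ end in $B(e_\pi,\rho/4)$ at time $0$.
As in \eqref{eq:decrease}, $W_\pi^a$ is non-increasing along $a$-trajectories and constant along its characteristics.
The claim therefore gives
\begin{equation}\label{eq:bundle}
V[J_p](x,-2)=W_\pi^a(x,-2)\quad\text{for }x\in B(-e_\pi,\rho/8).
\end{equation}
We may also assume that, for every $z$ in a fixed neighborhood $B_0$ of $(0,-1)$, the directions $\theta_\pi^a(z)$ of the gradients $\nabla W_\pi^a(z)$ are distinct, and the characteristic of $W_\pi^a$ through $z$ starts in $B(-e_\pi,\rho/8)$.

\noindent[Step 3]
A call to \eqref{eq:twophase} with horizon at most $0$ is a call to $f_a$.
If the horizon is positive, the answer on $\{t\ge0\}$ is independent of $a$.
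By Lemma \ref{lem:gra}(i), the rest of it is the answer of $f_a$ to a single call that is also independent of $a$.
We may thus regard the procedure as making its calls to $f_a$.

Suppose that it uses at most $\mu(p)-1$ calls.
Starting from $\A_0$, answer each round according to a generic member of the current class.
By Lemma \ref{lem:answer}, the final class $\A$ is $(\mu(p)-1)$-probed.
Choose a central $a\in\A$ and a point $z\in B_0$ over which at most $\mu(p)-1$ directions lie outside $\Omega$.
Then $(z,\theta_\pi^a(z))\in\Omega$ for some residual $\pi$.

Let $\beta\ge0$ be positive at this phase point and have compact support in $\Omega$.
For small $\varepsilon>0$, Lemma \ref{lem:central} gives $b=a+\varepsilon\beta\in\A$.
The characteristic $\x$ of $W_\pi^a$ through $z$ is a $b$-trajectory, so $W_\pi^b$ is non-increasing along it.
At $z$, its derivative along $\x$ is at most $(H_a-H_b)(z,\nabla W_\pi^b(z))<0$.
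Hence
\[
W_\pi^b(\x(-2),-2)>g_\pi(\x(0))=W_\pi^a(\x(-2),-2).
\]
By \eqref{eq:bundle}, the systems given by $a$ and $b$ have different value functions.
They give the same answers, so the procedure is not exact.
\end{proof}

\begin{thebibliography}{99}

\bibitem{fisac} J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Hybrid Systems: Computation and Control}, 2015.

\bibitem{gra} D.~Hirsch, W.~Sharpless, D.~Lee, and S.~Herbert, ``Extending and unifying the fundamental tasks of Hamilton-Jacobi reachability analysis,'' arXiv:2608.18060, 2026.

\bibitem{bellman} W.~Sharpless \emph{et al.}, ``Bellman value decomposition for task logic in safe optimal control,'' in \emph{Robotics: Science and Systems}, 2026.

\bibitem{chen} Y.~Chen, S.~Li, and X.~Yin, ``Control synthesis for multiple reach-avoid tasks via Hamilton-Jacobi reachability analysis,'' in \emph{IEEE Conference on Decision and Control}, 2025.

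\bibitem{dual} D.~Hirsch, W.~Sharpless, and S.~Herbert, ``Exact decomposition of adversarial dual-objective value functions, with applications to optimal drug dosing,'' arXiv:2607.14023, 2026.

\bibitem{hsh} D.~Hirsch, W.~Sharpless, and S.~Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654, 2026.

\bibitem{eh} E.~A. Emerson and J.~Y. Halpern, ```Sometimes' and `not never' revisited: On branching versus linear time temporal logic,'' \emph{Journal of the ACM}, vol.~33, 1986.

\bibitem{wilke} T.~Wilke, ``CTL$^+$ is exponentially more succinct than CTL,'' in \emph{Foundations of Software Technology and Theoretical Computer Science}, 1999.

\bibitem{ai} M.~Adler and N.~Immerman, ``An $n!$ lower bound on formula size,'' \emph{ACM Transactions on Computational Logic}, vol.~4, 2003.

\bibitem{fh} N.~Fijalkow and F.~Horn, ``The surprizing complexity of generalized reachability games,'' arXiv:1010.2420, 2010.

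\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{bs} E.~Balkanski and Y.~Singer, ``Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization,'' arXiv:1808.03880, 2018.

\bibitem{rs} N.~Rawlinson and M.~Sambridge, ``Multiple reflection and transmission phases in complex layered media using a multistage fast marching method,'' \emph{Geophysics}, vol.~69, 2004.

\bibitem{oxtoby} J.~C. Oxtoby, \emph{Measure and Category}, 2nd ed. Springer, 1980.

\bibitem{csw} F.~H. Clarke, R.~J. Stern, and P.~R. Wolenski, ``Subgradient criteria for monotonicity, the Lipschitz condition, and convexity,'' \emph{Canadian Journal of Mathematics}, vol.~45, 1993.

\bibitem{cs} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

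\bibitem{evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
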